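# Sharp Bounds on the Number of Exponentials Needed for the Partial Busy Period of a Multi-Server Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper and lower bounds are derived for the number of exponentials needed to approximate the distribution of the partial busy period of the M/M/$N$ queue with traffic intensity $0<r\le1$. For accuracy $e^{-\Lambda}$, this number is found explicitly up to an additive $O(\Lambda\ln\Lambda)$ that is uniform in $N$ and $r$. Its largest value is asymptotic to $2\Lambda^2/\pi^2$. The upper bound is attained in total variation by a mixture with positive weights. The lower bound holds for every phase-type or matrix-exponential approximation, even when only survival functions are compared. Both many-server scalings are also treated. In particular, for fixed $r<1$ and fixed $L$, the least error with $L$ exponentials has exact order $N^{-L}$.

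## 1. Introduction

The partial busy period (BP) of a multi-server queue lasts from an arrival into the empty system until the system is next empty. For the M/M/$N$ queue with traffic intensity $r\le1$, its distribution is a mixture of infinitely many exponentials. Any finite Markov model of the BP is therefore an approximation. We ask how many phases such a model must have.

Zuk and Kirszenblat [14] give two kinds of finite mixture for this queue. One keeps the discrete poles of the moment generating function (MGF) and applies Gauss–Chebyshev quadrature on its cut. The other is a two-exponential form for large $N$ at fixed $r<1$. The present work determines how far each can be improved.

Let $\varepsilon=e^{-\Lambda}$ be the required accuracy, and set
$$
b=\ln\frac{N^N}{N!}=N-\tfrac12\ln N+O(1),\qquad h=\ln\frac1{1-\sqrt r},\tag{1}
$$
with $h=\infty$ at $r=1$. We show that, for all $N\ge1$, $0<r\le1$ and $\Lambda\ge2$, the least number of phases is
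$$
\frac2{\pi^2}\int_0^h\big(\Lambda-|v-b|\big)_+\,dv+O(\Lambda\ln\Lambda),\tag{2}
$$
with an absolute implied constant. Accuracy may be measured either in total variation or by the uniform error of the survival function (SF). Thus $(2/\pi^2+o(1))\Lambda^2$ exponentials suffice for each of these queues, and the constant cannot be lowered. For comparison, the mid-point Chebyshev rule of [14] needs at least a constant times $e^N/(\varepsilon\sqrt{N\Lambda})$ nodes at $r=1$ for small $\varepsilon$. The two-exponential form, on the other hand, turns out to have the best possible order of error.

The spectral representation of the many-server queue is due to Karlin and McGregor [10]. Abate and Whitt [1] discuss the single-server BP as an exponential mixture. Feldmann and Whitt [6] give a fitting procedure for general mixtures, and Hackmann and Kuznetsov [9] obtain hyperexponential approximations of Lévy processes from Padé approximants. Koyama [11] proves geometric upper bounds when the mixing rates lie in a compact subinterval of $(0,\infty)$. These depend on the ratio of the endpoints, which for the BP grows exponentially with $N$ and is infinite at $r=1$.

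The closest sharp result known to us is in the recent preprint [15]. It counts the exponentials, with real weights and positive rates, needed for the power law $t^{-\alpha}$ on a half-line, and it also expresses such counts through areas. The case of fixed $N$ at $r=1$ in (2) is analogous to $\alpha=1/2$. The result here is uniform over a two-parameter family of queues, and its worst case is twice the fixed-$N$ value.

Our reduction to an extremal problem is a time-domain version of ideas from the rational approximation of Markov functions. Gaussian quadrature with a rational weight goes back to Gonchar [8]; see also [5]. Integrals of squared Blaschke products govern the errors studied by Andersson [2] and by Baratchart, Prokhorov and Saff [4]. The logarithmic integral that produces $\pi^2$ is Newman's device [12]. We know of no earlier lower bound for the multi-server BP.

## 2. Motivation

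A mixture of $L$ exponentials supplies a random number generator for the BP and allows the BP to be embedded in a larger Markov model at a cost of $L$ states. A lower bound on this cost should not assume that the approximation is a mixture, since a chain with cycles, or a formula with signed weights, might be more economical.

We therefore use two measures of error. Let $\bar F$ be the SF of the BP. An *$L$-phase formula* is any function $G(t)=u^{\mathsf T}e^{tS}u'$, where $S$ is a complex $L\times L$ matrix and $u,u'\in\mathbb C^L$. This includes the SFs of all phase-type and matrix-exponential distributions of order at most $L$. Define
$$
E_L=\inf_G\ \sup_{t\ge0}|\bar F(t)-G(t)|.
$$
Let $V_L$ be the infimum of the total variation distance from the BP distribution to a probability mixture of at most $L$ exponentials. Then $E_L\le V_L$. Our lower bounds are proved for $E_L$ and our upper bounds for $V_L$.

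The paper proceeds as follows. Section 3 shows that one extremal quantity controls both errors. Section 4 estimates the mixing measure of the BP uniformly in $N$ and $r$. These are combined in Section 5 to prove (2). Section 6 treats the two many-server scalings of [14], in which the integral in (2) eventually vanishes and finer estimates are needed. Section 7 concludes. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 3. Blaschke-Product Method

In this section, $\bar F(t)=\int e^{-xt}\,d\nu(x)$, where $\nu$ is any probability measure on $(0,\infty)$ with infinite support. The probability density function (PDF) is denoted by $P$, and the MGF is
$$
\phi(s)=\int\frac{x}{x+s}\,d\nu(x).
$$
For positive *zeros* $a_1,\dots,a_L$, not necessarily distinct, put
$$
B(x)=\prod_{j=1}^L\frac{x-a_j}{x+a_j},\qquad
\delta_L=\inf_{a_1,\dots,a_L}\int B(x)^2\,d\nu(x).\tag{3}
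$$
Every factor has modulus at most one for $x>0$, so adding a zero cannot increase the integral.

We need one fact from linear systems theory [7], which is proved in the Appendix. If $\operatorname{Re}z_j>0$ for all $j$, then
$$
\prod_{j=1}^d\frac{s-z_j}{s+\bar z_j}=\int_{[0,\infty)}e^{-st}\,d\beta(t)
\tag{4}
$$
for a complex measure $\beta$ with total variation norm $\|\beta\|\le2d+1$.

### 3.1. Lower Bound

Let $G$ be an $L$-phase formula with finite error, so that $G$ is bounded. Replacing $G$ by $e^{-\eta t}G$ increases the error by at most $\sup_t(1-e^{-\eta t})\bar F(t)$, which tends to zero as $\eta\downarrow0$. We may therefore assume that $G$ is a combination of terms $t^me^{-z_jt}$ whose rates $z_1,\dots,z_L$, listed with multiplicity, have positive real parts.

Apply (4) to the $2L$ points $z_j,\bar z_j$. The product vanishes at each $z_j$ to at least its multiplicity, so $\int G\,d\beta=0$. Hence
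$$
(4L+1)\sup_t|\bar F-G|\ \ge\ \int\bar F\,d\beta
=\int\prod_{j=1}^L\Big|\frac{x-z_j}{x+\bar z_j}\Big|^2d\nu(x).
$$
Each factor satisfies
$$
\Big|\frac{x-z}{x+\bar z}\Big|^2
=\frac{x^2+|z|^2-2x\operatorname{Re}z}{x^2+|z|^2+2x\operatorname{Re}z}
\ge\Big(\frac{x-|z|}{x+|z|}\Big)^2 .
$$
It follows that $(4L+1)E_L\ge\delta_L$.

### 3.2. Upper Bound

Fix the zeros, and write $\delta=\int B^2d\nu$ and $\omega(x)=\prod_j(x+a_j)^2$. The $L$-point Gaussian rule for the measure $x\,d\nu(x)/\omega(x)$ yields a positive measure $\nu_L$, with $L$ atoms in $(0,\infty)$, such that
$$
\int\frac{x\,p(x)}{\omega(x)}\,d(\nu-\nu_L)(x)=0
\quad\text{for all polynomials with }\deg p\le2L-1.\tag{5}
$$
Let $M$ be the mass of $\nu_L$, and let $q$ be the monic polynomial of degree $L$ that vanishes at its atoms. We apply (5) three times.

First, the function $1-\omega(0)q(x)^2/[q(0)^2\omega(x)]$ has the required form. It equals one at the atoms and never exceeds one, so $M\le1$.

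Second, $1-B^2$ has the required form, so $\int B^2d\nu_L=\delta-(1-M)$.

Third, for $s>0$, the polynomial $\omega(x)[1-B(x)^2B(s)^2]$ vanishes at $x=-s$. Therefore $x[1-B(x)^2B(s)^2]/(x+s)$ has the required form. Writing $\phi_L$ and $P_L$ for the MGF and PDF generated by $\nu_L$, we obtain
$$
\phi(s)-\phi_L(s)=B(s)^2\int\frac{x}{x+s}\,B(x)^2\,d(\nu-\nu_L)(x).\tag{6}
$$

The integral in (6) is the Laplace transform of a signed exponential mixture whose $L^1$ norm is at most $2\delta-(1-M)$. By (4), the factor $B(s)^2$ represents convolution with a measure of norm at most $4L+1$. Hence
$$
\|P-P_L/M\|_1\le(4L+1)\big(2\delta-(1-M)\big)+(1-M)\le2(4L+1)\delta .
$$
Total variation distance is half of this norm. We have proved the following.

**Theorem 1.** *For every exponential mixture whose mixing measure has infinite support, and every $L\ge1$,*
$$
\frac{\delta_L}{4L+1}\le E_L\le V_L\le(4L+1)\,\delta_L .
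$$

By (6), $\phi_L$ is the rational function that matches $\phi$ to second order at the zeros. For the BP, these data can be read from the continued fraction in [14].

## 4. Spectral Estimates

We measure time in units of the mean service time. The arrival rate is then $\rho=Nr$, and the departure rate in state $n$ is $\mu_n=\min(n,N)$. Set
$$
x_\pm=(\sqrt N\pm\sqrt\rho)^2,\qquad
\gamma=\frac1{4(\rho+1)},\qquad
\gamma'=\min(\gamma,x_-),\qquad
p_n=\frac{\rho^n}{\mu_1\cdots\mu_n}.
$$
The generator of the queue, killed on becoming empty, is symmetrized by a diagonal transformation. It becomes $-J$, where $J$ is the symmetric tridiagonal matrix with
$$
J_{nn}=\rho+\mu_n,\qquad J_{n,n+1}=-\sqrt{\rho\mu_{n+1}},\qquad n\ge1 .
$$
We have $J=D^{\mathsf T}D$, where $(Df)_n=\sqrt{\mu_n}f_n-\sqrt\rho f_{n-1}$ and $f_0=0$. Let $\sigma_k$ be the spectral measure of $J$ at the basis vector $e_k$, and put $\sigma=\sigma_1$.

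Since $\mu_1=1$, the PDF of the BP is $\langle e_1,e^{-tJ}e_1\rangle=\int e^{-xt}d\sigma(x)$. For $r\le1$ the BP is almost surely finite. Its mixing measure is therefore the probability measure
$$
d\nu(x)=d\sigma(x)/x .
$$
This has infinite support, since no off-diagonal entry $J_{n,n+1}$ vanishes.

### 4.1. Poles Near the Origin

We use the standard device of passing to the dual birth–death process [13]. The matrix $DD^{\mathsf T}+\rho e_1e_1^{\mathsf T}$ has diagonal entries $\rho+\mu_n$ and off-diagonal entries $-\sqrt{\rho\mu_n}$. Put $N'=\min(N,\rho+1)$ and $z=\sqrt{N'/\rho}\ge1$. The inequality
$$
2\sqrt{\rho\mu_n}\,|f_nf_{n+1}|\le\rho zf_n^2+\mu_nf_{n+1}^2/z
$$
bounds this matrix below by $\inf_n[\rho+\mu_n-\rho z-\mu_{n-1}/z]$.

For $n\le N$ the bracket is at least $1-\rho(z-1)\ge1/2$. For $n>N$ it equals
$$
(z-1)(N/z-\rho)\ge(\sqrt{N'}-\sqrt\rho)^2\ge\gamma',
$$
where we have used $(\sqrt{\rho+1}-\sqrt\rho)^2\ge\gamma$. Thus $DD^{\mathsf T}\ge\gamma'$ on a subspace of codimension one. The operators $DD^{\mathsf T}$ and $J$ are unitarily equivalent away from their kernels, and so
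$$
\nu\text{ has at most one support point in }(0,\gamma').\tag{7}
$$
Note also that $\gamma'=\gamma$ whenever $\rho\le N-1$.

### 4.2. Concentration

The leading $j\times j$ block of $J-\rho$ has norm at most
$$
R_j=\mu_j+2\sqrt{\rho\mu_j}.
$$
Since $J$ is tridiagonal, $\|(J-\rho)^me_k\|\le R_{k+m}^m$. Markov's inequality for the moment of order $2m$ gives
$$
\sigma_k\big(|x-\rho|>2R_{k+m}\big)\le4^{-m}.\tag{8}
$$
If $j\le\rho/100$, then $2R_j<\rho/2$. Hence, for large $\rho$,
$$
\sigma\big(x<\rho/2\big)\le e^{-c\rho}.\tag{9}
$$

### 4.3. The Near End of the Cut

It remains to describe $\nu$ on $x_-<x<\gamma$. This range is empty unless $\rho>N-1$, which we assume in this subsection.

The MGF is determined by the recurrence [3, 14]
$$
\mu_nu_{n-1}-(\rho+\mu_n+s)u_n+\rho u_{n+1}=0,\qquad1\le n\le N-1.\tag{10}
$$
Namely, $\phi(s)=u_1/u_0$ for the solution with $u_{N-1}=1$ and $u_N=\psi$. Here $\psi$ is the root of $\rho\psi^2-(\rho+N+s)\psi+N=0$ that is the smaller for $s>0$. As $s$ approaches a point $-x$ with $x_-<x<x_+$, the two roots become complex conjugates, and
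$$
|1-\psi|^2=\frac x\rho,\qquad
|\operatorname{Im}\psi|=\frac{\sqrt{(x-x_-)(x_+-x)}}{2\rho}.\tag{11}
$$

For two solutions $u,y$ of (10), the Wronskian $p_n(y_{n+1}u_n-y_nu_{n+1})$ is constant on $0\le n\le N-1$. Taking $y=\bar u$ gives $\operatorname{Im}(u_1\bar u_0)=p_{N-1}\operatorname{Im}\psi$, and in particular $u_0\ne0$. By Stieltjes inversion, $\sigma$ is absolutely continuous on $(x_-,x_+)$, with density
$$
\sigma'(x)=\frac{p_{N-1}|\operatorname{Im}\psi|}{\pi|u_0|^2}.\tag{12}
$$

Suppose that $N\ge2$, and now let $y$ be the solution with $y_0=0$ and $y_1=1$. Summing (10) at $s=-x$ gives
$$
p_n(y_{n+1}-y_n)=1-\frac x\rho\sum_{k=1}^np_ky_k .\tag{13}
$$
We claim that $3/4\le y_n\le2$ for $1\le n\le N-1$ and $0<x<\gamma$. Since $\rho>N-1$, we have $1=p_0\le p_1\le\dots\le p_{N-1}$ and $p_1=\rho$. Thus $\sum_{j<n}1/p_j$ lies in $[1,2]$. If the claim holds for indices below $n$, then (13) shows that $y_n$ equals this sum minus a non-negative term of size at most
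$$
\frac{2x}\rho\sum_{j\le N-2}j\le Nx\le\frac14 .
$$
The claim follows by induction.

Evaluating the Wronskian at $n=0$ and $n=N-1$, and using (13), we obtain
$$
u_0=1-\frac x\rho\sum_{k=1}^{N-1}p_ky_k+p_{N-1}y_{N-1}(1-\psi).\tag{14}
$$
Put
$$
w=p_{N-1}\sqrt{x/\rho},\qquad\theta=\sqrt{1-x_-/x}.
$$
Here $3\rho\le x_+-x\le8\rho$, so (11) gives $p_{N-1}|\operatorname{Im}\psi|\asymp w\theta$. The second term in (14) has modulus at most $2xp_{N-1}\le w$, because $\rho x\le1/4$. Consequently,
$$
|u_0-1|\le3w,\qquad|\operatorname{Im}u_0|\ge cw\theta .
$$
For a lower bound on $|u_0|$, use the first inequality when $w\le1/6$ and the second otherwise. This gives $c\theta\max(1,w)\le|u_0|\le4\max(1,w)$, and (12) yields
$$
c\,\theta\min(w,1/w)\le\sigma'(x)\le C\theta^{-1}\min(w,1/w).\tag{15}
$$
When $N=1$, we have $u_0=1$, and $x_-<x<\gamma$ forces $\rho>1/4$ and $w\le1$. Then (15) follows directly from (11) and (12).

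Finally, make the change of variable
$$
x=Ne^{-2v}.
$$
The point $x_-$ corresponds to $v=h$, and $\gamma$ corresponds to a point $v_0\in(0,\ln3N]$. We have $w=r^{N-3/2}e^{b-v}$, and $r^{N-3/2}\asymp1$ whenever $x_-<\gamma$. Since $d\nu/dv=2\sigma'(x)$, we conclude that
$$
c\,\theta\,e^{-|v-b|}\le\frac{d\nu}{dv}\le C\theta^{-1}e^{-|v-b|}
\quad(v_0<v<h),\qquad\theta=\sqrt{1-e^{-2(h-v)}}.\tag{16}
$$
This holds for all $N\ge1$ and $0<r\le1$, the range of $v$ being possibly empty.

## 5. Phase Count

Let $L_E(\varepsilon)$ and $L_V(\varepsilon)$ be the least $L\ge1$ for which $E_L\le\varepsilon$ and $V_L\le\varepsilon$, respectively. Then $L_E\le L_V$. Write
$$
A=\int_0^h\big(\Lambda-|v-b|\big)_+\,dv\le\Lambda^2 .
$$
We may assume that $\Lambda$ is large, since bounded $\Lambda$ then follows by monotonicity in $\varepsilon$.

With zeros $a_j=Ne^{-2v_j}$, the product in (3) becomes
$$
B^2=\exp\Big[-\sum_j\kappa(v-v_j)\Big],\qquad\kappa(u)=2\ln\coth|u| .
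$$
The expansion $\kappa(u)=4\sum_{j\text{ odd}}e^{-2j|u|}/j$ gives
$$
\int_{-\infty}^\infty\kappa(u)\,du=\frac{\pi^2}2 .\tag{17}
$$

### 5.1. Placement of the Zeros

Set $H=\Lambda+6\ln\Lambda$. The zeros are placed in three groups.

*The range $x\le\gamma'$.* Put one zero at the support point allowed by (7), if it exists, and one at $\gamma'$, if $\gamma'>0$. This range then contributes nothing to $\int B^2d\nu$.

*The range $x\ge\gamma$.* Take $m=\lceil H+\ln(\rho+1)\rceil$. By (8), the part of this range outside
$$
\big[\max(\gamma,\rho-2R_{m+1}),\ \rho+2R_{m+1}\big]
$$
has $\nu$-mass at most $4^{-m}/\gamma\le4e^{-H}$. If $m+1\le\rho/100$, the endpoints of the interval have ratio at most $3$. Otherwise $\rho=O(H)$, and their ratio is $O(H^2)$.

In either case, there are $O(\ln H)$ points such that every $x$ in the interval is within a factor of two of one of them. Put $\lceil H\rceil$ zeros at each point. Then $B^2\le9^{-H}$ on the interval. This range contributes at most $Ce^{-H}$ and uses $O(H\ln H)$ zeros.

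*The range $v_0<v<h$.* Define
$$
g(v)=\frac2{\pi^2}\big(H-|v-b|\big)_+\quad\text{for }-\ln H\le v\le h+\ln H,
$$
and $g=0$ elsewhere. Put a zero wherever $\int_{-\infty}^vg$ first reaches a positive integer. The number used is at most
$$
\int g=\frac2{\pi^2}A+O(\Lambda\ln\Lambda),
$$
and every closed interval $I$ contains at least $\int_Ig-1$ of them.

Let $\kappa_0=\min(\kappa,\kappa(1/H))$. Its superlevel sets are intervals, so integrating the last statement over levels gives
$$
\sum_j\kappa(v-v_j)\ge(\kappa_0*g)(v)-\kappa(1/H).
$$
Now $|\kappa'(u)|\le2/|u|$, whence $\int(\kappa-\kappa_0)\le4/H$. Also $g\le H$ and $\kappa(1/H)\le2\ln(1+H)$. The sum is therefore at least $(\kappa*g)(v)-2\ln H-C$.

For $0\le v\le h$ with $|v-b|\le H$, equation (17) and the exponential decay of $\kappa$ give
$$
(\kappa*g)(v)\ge\frac2{\pi^2}\int_{|u|\le\ln H}\kappa(u)\big(H-|v-b|-|u|\big)\,du\ge H-|v-b|-C .
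$$
Thus $B^2e^{-|v-b|}\le CH^2e^{-H}$ at these points. At the remaining points we use $B^2\le1$. The integral of $\theta^{-1}$ over any unit interval in $(-\infty,h)$ is bounded by an absolute constant. Hence (16) shows that this range contributes at most $CH^3e^{-H}$.

Altogether there are $L=O(H^2)$ zeros, and Theorem 1 gives $V_L\le CH^5e^{-H}\le\varepsilon$. Therefore
$$
L_V(\varepsilon)\le\frac2{\pi^2}A+O(\Lambda\ln\Lambda).\tag{18}
$$

### 5.2. Converse

Let $L=L_E(\varepsilon)$, which is $O(\Lambda^2)$ by (18). By Theorem 1, there are $L$ zeros with $\int B^2d\nu\le\delta$, where $\delta=C\Lambda^2\varepsilon$. On the interval
$$
I=\{v:\ v_0<v<h-1,\ |v-b|<\Lambda\},
$$
estimate (16) gives $d\nu/dv\ge ce^{-|v-b|}$. Using $y\ge\ln y$ and then (17), we find
$$
\begin{aligned}
1&\ge\int_I\frac c\delta\,B^2e^{-|v-b|}\,dv
\ge\int_I\Big[\ln\frac c\delta-|v-b|-\sum_j\kappa(v-v_j)\Big]dv\\
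&\ge\int_I\big(\Lambda-|v-b|\big)\,dv-O(\Lambda\ln\Lambda)-\frac{\pi^2}2L .
\end{aligned}
$$
The last integral differs from $A$ by at most two pieces. The piece over $[h-1,h]$ is at most $\Lambda$. The piece over $[0,v_0]$ vanishes unless $b<\Lambda+\ln3N$. In that event $N=O(\Lambda)$ by (1), and the piece is at most $\Lambda\ln3N=O(\Lambda\ln\Lambda)$. Together with (18), this proves the main result.

**Theorem 2.** *For the M/M/$N$ partial BP with $N\ge1$ and $0<r\le1$, and for $\varepsilon=e^{-\Lambda}$ with $\Lambda\ge2$, both $L_E(\varepsilon)$ and $L_V(\varepsilon)$ equal*
$$
\frac2{\pi^2}\int_0^h\big(\Lambda-|v-b|\big)_+\,dv+O(\Lambda\ln\Lambda),
$$
*where $b$ and $h$ are given by (1) and the implied constant is absolute.*

The integral attains its maximum $\Lambda^2$ exactly when $b\ge\Lambda$ and $h\ge b+\Lambda$. These conditions can be met inside the ergodic region. Inverting the count, we see that
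$$
\sup_{N,r}E_L\ \text{ and }\ \sup_{N,r}V_L\quad\text{both equal}\quad\exp\big(-\pi\sqrt{L/2}+O(\ln L)\big)
$$
as $L\to\infty$, whether or not $r=1$ is included in the supremum.

### 5.3. Boundary Case: $r=1$

Here the count is
$$
\frac{2\Lambda^2-(\Lambda-b)_+^2}{\pi^2}+O(\Lambda\ln\Lambda).
$$
Its leading term doubles as $N$ increases from one to about $\Lambda$, and is constant thereafter.

We compare this with the mid-point Chebyshev rule of [14]. At $r=1$ there are no poles, and in our units its $L$ rates are
$$
4N\cos^2\frac{\pi(n-1/2)}{2L}\ \ge\ \frac N{L^2},\qquad1\le n\le L .
$$
Let $G$ be any combination of these exponentials with non-negative weights and uniform error at most $\varepsilon\le1$. Then $G(0)\le2$, so $G(t)\le2e^{-Nt/L^2}$.

On the other hand, (16) gives $\bar F(e^{2v}/N)\ge ce^{b-v}$ for $v\ge\max(b,v_0)$. Since $v_0\le b+C$, for all sufficiently small $\varepsilon$ we may take $v=b+\Lambda-C$ and obtain $\bar F\ge2\varepsilon$ at this time. This forces $2\exp(-e^{2v}/L^2)\ge\varepsilon$, and hence
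$$
L\ge\frac{c\,e^N}{\varepsilon\sqrt{N\Lambda}} .
$$
The exponential dependence on $N$ is thus due entirely to the choice of nodes.

## 6. Asymptotic Limits

Both many-server scalings follow from a pair of inequalities for finite $N$. Let $Q_k$ be the monic characteristic polynomial of the leading $k\times k$ block of $J$. These polynomials are orthogonal in $L^2(\sigma)$, and their three-term recurrence gives
$$
\|Q_k\|^2=\rho^k\mu_1\cdots\mu_{k+1},\qquad
Q_k^2\,d\sigma=\|Q_k\|^2d\sigma_{k+1},\qquad
|Q_k(0)|=\sum_{j=0}^k\mu_1\cdots\mu_j\,\rho^{k-j}.
$$

For the upper bound, let $r<1$. Put $k$ zeros at the roots of $Q_k$, which are positive, and one at the point allowed by (7). Then
$$
\delta_{k+1}\le\|Q_k\|^2\int_{x\ge\gamma'}\frac{d\sigma_{k+1}(x)}{x\,Q_k(-x)^2}
\le\frac{\mu_{k+1}}{\gamma'}\min\Big(p_k,\frac1{p_k}\Big).\tag{19}
$$
The last step uses $|Q_k(-x)|\ge|Q_k(0)|\ge\max(\rho^k,\mu_1\cdots\mu_k)$.

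For the lower bound, take any $k$ zeros, and put
$$
q(x)=\prod_{j=1}^k(x-a_j),\qquad
X=\rho+R_{k+1}=(\sqrt\rho+\sqrt{\mu_{k+1}})^2,\qquad
\chi(x)=\frac{(2X-x)_+}{X^2}\le\frac1x .
$$
The vector $q(J)e_1$ is supported on the first $k+1$ coordinates. Hence the probability measure $q^2d\sigma/\|q\|^2$ has mean at most $X$. The function $\chi(x)/\prod_j(x+a_j)^2$ is convex and non-increasing, being a product of non-negative functions with these properties. Jensen's inequality gives
$$
\int B^2\chi\,d\sigma\ge\frac{\|q\|^2}{X\,q(-X)^2}.
$$

Now expand $q$ in the $Q_j$ and apply the Cauchy–Schwarz inequality. The roots of $Q_j$ lie in $(0,X]$ for $j\le k$, so
$$
\frac{q(-X)^2}{\|q\|^2}\le\sum_{j=0}^k\frac{(2X)^{2j}}{\|Q_j\|^2}\le\frac{(2X)^{2k}}{(1-\eta)\|Q_k\|^2},
\qquad\eta=\frac{\rho\mu_{k+1}}{4X^2}\le\frac1{64}.
$$
Thus every product with $k$ zeros satisfies
$$
\int B^2d\nu\ge\int B^2\chi\,d\sigma\ge\ell_k,\qquad
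\ell_k=(1-\eta)\frac{\rho^k\mu_1\cdots\mu_{k+1}}{X(2X)^{2k}} .\tag{20}
$$

### 6.1. Constant-$\rho$ Model

Fix $\rho$, and let $N>L\ge\rho$. Then $\gamma'=\gamma$. Using (20) with $k=L$, for which $X\le4(L+1)$, and (19) with $k=L-1$, we obtain
$$
\frac{\rho^L\,L!}{5\,(8L+8)^{2L}}\le\delta_L\le\frac{4(\rho+1)L\,\rho^{L-1}}{(L-1)!}.
$$
Stirling's formula and Theorem 1 give the following.

**Theorem 3.** *For fixed $\rho>0$, both $E_L$ and $V_L$ equal $\exp(-L\ln L+O_\rho(L))$ as $L\to\infty$, uniformly in $N>L$.*

### 6.2. Constant-$r$ Model

We first fix $L$ and let $\rho\to\infty$, assuming only that $\rho\le N-1$. This includes every fixed $r<1$. By (9),
$$
\nu([\gamma,\infty))\le e^{-c\rho}/\gamma+2/\rho\to0 .
$$
So the support point in (7) exists. Call it $x_*$, and let $w_*\to1$ be its $\nu$-mass. Since $w_*x_*=\sigma(\{x_*\})$, estimate (9) also gives $x_*\le2e^{-c\rho}$.

For the upper bound, use the first inequality in (19) with $k=L-1$. The roots of $Q_{L-1}$ are $\rho+O_L(\sqrt\rho)$. By (8) with $m=\lceil3\ln\rho\rceil$, all but $\rho^{-4}$ of the mass of $\sigma_L$ lies at $x=\rho+o(\rho)$. That part contributes $(1+o(1))\rho^{-1}(2\rho)^{2-2L}$ to the integral, and the remainder contributes $O_L(\rho^{-2L-1})$. Hence
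$$
\delta_L\le(1+o(1))\,\frac{4\,L!}{(4\rho)^L}.
$$

For the lower bound, observe that
$$
\Big(\frac{x-a}{x+a}\Big)^2\ge1-4\min\Big(\frac xa,\frac ax\Big).
$$
If all $L$ zeros are at least $8Lx_*$, then $B(x_*)^2\ge1/2$, and $\int B^2d\nu\ge1/4$. Otherwise, remove a zero $a<8Lx_*$, leaving a product $\tilde B$ with $L-1$ zeros. Then $B^2\ge\tilde B^2-4a/x$. Taking $k=L-1$ in (20) and using $\chi\le2/X$, we find
$$
\int B^2d\nu\ge\int B^2\chi\,d\sigma\ge\ell_{L-1}-4a\int\chi\,d\nu\ge\ell_{L-1}-\frac{8a}X .
$$
The last term is exponentially small, while $X\sim\rho$ and $\eta\to0$. The two bounds therefore agree:
$$
\delta_L\sim\frac{4\,L!}{(4\rho)^L}.\tag{21}
$$

Next, fix $r<1$ and allow both $N$ and $L$ to vary. In (20) we have $X\le4N$ and $\mu_1\cdots\mu_L\ge(\mu_L/e)^L$, so
$$
\delta_L\ge\frac1{5N}\Big(\frac{r\mu_L}{64eN}\Big)^L .
$$
Since $\ln N\le L\ln(2+N/L)$, this gives $\ln(1/\delta_L)\le C_rL\ln(2+N/L)$.

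For the reverse inequality, use $1/\gamma'\le C_rN$ and $p_k\le e^Nr^k$ in (19). We obtain
$$
\delta_L\le C_rL^2(L/\rho)^{L-2}\quad(L\le\rho/2),\qquad
\delta_L\le C_rL^2r^{L/2}\quad(L\ge C_rN).
$$
In the intermediate range, $L\asymp_rN$, and we use $\delta_L\le\delta_{\lfloor\rho/2\rfloor}$. In all three ranges, $\ln(1/\delta_L)\ge c_rL\ln(2+N/L)$ once $L$ is large in terms of $r$. Applying Theorem 1, we arrive at the following.

**Theorem 4.** *(i) Let $L\ge1$ be fixed, and let $\rho\to\infty$ with $\rho\le N-1$. Then*
$$
\frac{1+o(1)}{4L+1}\cdot\frac{4\,L!}{(4\rho)^L}\le E_L\le V_L\le(4L+1+o(1))\,\frac{4\,L!}{(4\rho)^L}.
$$
*(ii) For each $0<r<1$ there is an $L_0(r)$ such that, for all $N\ge1$ and $L\ge L_0(r)$,*
$$
\ln(1/E_L)\asymp_r\ln(1/V_L)\asymp_rL\ln(2+N/L).
$$

In particular, at fixed $r<1$, every two-phase formula has error at least $(1+o(1))/(18r^2N^2)$.

The two-exponential form of [14] attains this order. In our units it reads
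$$
(1-w_*)e^{-yt}+w_*e^{-w_*t/m'},\qquad y=\frac1{1-w_*},\qquad m'=m_{\rm bp}-(1-w_*)^2,
$$
where $m_{\rm bp}=\int d\nu/x$ is the mean BP. By (9), $m'=w_*/x_*+O(1)$. The slow term therefore differs from $w_*e^{-x_*t}$ by $O(x_*)$, uniformly in $t$.

For the fast term, (9) shows that both $\nu([\gamma,\rho/2))$ and $\int_{x\ge\rho/2}(x-y)\,d\nu$ are exponentially small. Since $\int(x-\rho)^2d\sigma=2\rho+1$, we also have $y=\rho+O(\sqrt\rho)$ and $\int_{x\ge\rho/2}(x-y)^2d\nu=O(1)$. Expand $e^{-xt}$ about $x=y$. Its second derivative in $x$ is at most $C\rho^{-2}$ for $x\ge\rho/2$, so the uniform error of the SF is $O(\rho^{-2})$.

## 7. Conclusions

For the M/M/$N$ partial BP with $0<r\le1$, the number of phases needed for accuracy $e^{-\Lambda}$ has been determined to within a uniform additive $O(\Lambda\ln\Lambda)$. To this precision, signed weights and complex rates give no advantage over ordinary mixtures.

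The two approximations of [14] fare differently. At $r=1$, the mid-point Chebyshev rule can be replaced by a mixture whose size is bounded independently of $N$. At fixed $r<1$, the order of the two-exponential form can be improved only by adding phases, and each added phase gains exactly one power of $N$.

We have not optimized the implied constants, nor examined the floating-point stability of the construction in Section 3.2.

## Appendix. Norm of a Blaschke Product

We prove (4) by the Hankel-operator argument of Glover, Curtain and Partington [7]. By partial fractions, $\beta$ is a unit mass at the origin plus a density $f$. This density is a decaying exponential polynomial whose translates span a space of dimension at most $d$. Hence the operator
$$
(\Gamma g)(t)=\int_0^\infty f(t+u)\,g(u)\,du
$$
on $L^2(0,\infty)$ has rank at most $d$.

The function $\Gamma g$ is obtained by reflecting $g$ onto the negative axis, convolving with $\beta$, and restricting to $t>0$. The product in (4) has unit modulus on the imaginary axis, so $\|\Gamma\|\le1$ by Plancherel's theorem. The singular value decomposition then gives
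$$
f(t+u)=\sum_{j\le d}s_j\,\xi_j(t)\,\zeta_j(u),\qquad0<s_j\le1,\qquad\|\xi_j\|_2=\|\zeta_j\|_2=1 .
$$
The functions $\xi_j$ and $\zeta_j$ are combinations of translates of $f$. They are therefore continuous, and the identity holds everywhere. Setting $u=t$ and applying the Cauchy–Schwarz inequality yields $\int_0^\infty|f(2t)|\,dt\le d$. Thus $\|\beta\|=1+\|f\|_1\le2d+1$.
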